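\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\DeclareMathOperator{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\WADD}{\textup{WADD}}
\newcommand{\ARL}{\textup{ARLFA}}
\newcommand{\Dmin}{D_{\min}}
\newcommand{\Dmax}{D_{\max}}

\begin{document}

\title{Quickest Change Detection with Informative Experiments and Arbitrary Pre-Change Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer performs one of finitely many experiments at each time and wants to detect a change in their distributions quickly. Existing results on restricting the choice of experiments treat one kind of constraint at a time. This paper treats together all constraints on the pre-change joint law of the schedule of experiments and the alarm time. The observations are conditionally independent, their densities are known, and every experiment has a positive and finite Kullback-Leibler divergence. For every prescribed law, the smallest Lorden delay is shown to equal, to first order, an integer $T$ obtained from that law and the divergences by an explicit recursion. A policy called the profile-matching cumulative sum (PM-CUSUM) algorithm attains this delay and reproduces the law exactly. Under an exponential moment condition the error is $O(\sqrt{T\log T})$, uniformly over laws, and this order cannot be improved. For hard constraints given by an automaton with $\gamma^{o(1)}$ states, where $\gamma$ is the required mean time to false alarm, the first-order delay is reduced to a deterministic problem on the graph of the automaton. Finally, one system of experiments is as good as another, to first order and under every constraint, if and only if its divergences are at least as large. When arbitrarily long idle periods are allowed, the necessary and sufficient condition becomes Blackwell dominance.
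\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} quickest change detection (QCD), the distribution of a data stream changes at an unknown time, and an alarm should follow the change closely while rarely preceding it. With experiment design, the observer also decides which of several experiments supplies the next observation. The better experiments are usually the more expensive ones, so their use is restricted.

Lubenia and Banerjee \cite{lubenia2025} study this problem when every experiment is affected by the change. They measure the quality of experiment $a$ by its Kullback-Leibler (KL) divergence $D_a$, and they limit the long-run fraction of pre-change time given to each experiment. Their algorithm has delay asymptotic to $\log\gamma/\max_a D_a$, where $\gamma$ is the required mean time to false alarm. A constraint of this kind therefore costs nothing to first order, and the cheaper experiments do not appear in the answer.

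Many restrictions are not long-run averages. Consider a site guarded by a ground sensor and a few drones. A drone gives much better data, but once launched it must complete its flight, and it then needs a long service. Other systems have warm-up times, minimum dwell times, or quotas in every window of a given length. An operator may also want the schedule to be unpredictable, or the time of a false alarm to have a specified distribution. Two questions arise. What is the smallest delay under a general constraint? And is the KL divergence still the right measure of an experiment when the best experiment cannot be used at will?

We answer both questions for Lorden's delay, with finitely many experiments, known densities, and $0<D_a<\infty$. All the restrictions above concern one object, the pre-change joint law $Q$ of the schedule and the alarm time. We call it the \emph{profile} of the policy (Section~\ref{sec:prob}). In Section~\ref{sec:profile} we define an integer $T(Q)$ by a recursion involving only $Q$ and the divergences. We prove that the smallest delay among policies with profile exactly $Q$ is $(1+o(1))T(Q)$ as $T(Q)\to\infty$, uniformly in $Q$. No stationarity or other structure is required of $Q$. Under an exponential moment condition the remainder is $O(\sqrt{T\log T})$, and no formula that sees the experiments only through their divergences has a uniformly smaller order of error.

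For example, suppose that before the change the experiments must be independent draws from a distribution $\beta$, and the false alarm time must be geometric with mean $\gamma$ and independent of those draws. The optimal delay is then asymptotic to
\begin{equation}
\label{eq:intro1}
\frac{\log\gamma}{\log\sum_a\beta_a e^{D_a}}.
\end{equation}

In Section~\ref{sec:device} we optimize over the profile. For every hard constraint described by an automaton with $\gamma^{o(1)}$ states, the first-order delay is the value of a deterministic problem on its graph. We solve this problem for a model of the drone example with a ground sensor $X$ and $k$ drones $Y$, where flights and service times are sufficiently long but $\gamma^{o(1)}$. The optimal delay is asymptotic to
\begin{equation}
\label{eq:intro2}
\frac{\log\gamma}{D_Y\left[1-(1-D_X/D_Y)^{k+1}\right]}.
\end{equation}
Thus $k$ drones shorten the delay by a factor of at most $k+1$, however good they are.

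Section~\ref{sec:compare} settles the second question. Comparing divergences is necessary and sufficient for comparing two systems of experiments to first order under all constraints. In the data-efficient setting, where the observer may be idle, the formula for the delay survives if idle periods are bounded. If they are unrestricted, the comparison requires Blackwell dominance.

\subsection{Prior Work}

The CUSUM algorithm is due to Page \cite{page1954}. Lorden \cite{lorden1971} introduced the delay criterion used here and proved asymptotic optimality, and Moustakides \cite{moustakides1986} proved exact optimality. Our lower bound builds on the change-of-measure argument of Lai \cite{lai1998}, which we apply at every node of the tree of schedules.

Sequential design of experiments goes back to Chernoff \cite{chernoff1959}. First-order optimal QCD with a free choice of experiments is obtained in \cite{veeravalli2024}. Average-cost constraints are studied for one experiment in \cite{banerjee2013}, for two in \cite{ren2017}, and for any number in \cite{lubenia2025}, with a robust version in \cite{lubenia2026}. An expected budget that shrinks with the false alarm level is considered in \cite{cao2026}. Geng and Lai \cite{geng2013} treat a hard constraint, a randomly recharged battery of fixed size. Each of these works fixes the form of the constraint. For the constraint of \cite{lubenia2025}, the upper bound given there has a constant remainder and is finer than our general one.

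Exact comparison of experiments is the subject of Blackwell's theory \cite{blackwell1953,torgersen1991}. Even in large samples it involves all R\'enyi divergences \cite{mu2021}. The closest antecedent of our method is the following result \cite{matsumoto2010,wang2019,buscemi2019}. A block of independent samples from one pair of distributions can be converted into a block from another pair, exactly under one hypothesis and approximately under the other, at a rate equal to the ratio of the KL divergences. The conversion runs a test and corrects for its errors on the likely branch. The correction in our algorithm is a causal version of that idea. Here the simulated object is the schedule, which itself determines the data available for the simulation, and the change may follow a worst-case past. The graph problem of Section~\ref{sec:device} resembles the progress measures of energy games \cite{brim2011}.

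\section{Problem Formulation}
\label{sec:prob}

Let $\cA=\{1,\dots,m\}$ be the set of experiments. If experiment $a$ is performed at time $n$, then given the past, the observation $X_n$ has density $f_0^a$ for $n<\nu$ and $f_1^a$ for $n\ge\nu$. Observations take values in standard Borel spaces. We write $\Prob_\nu$ and $\E_\nu$ for probability and expectation, with $\nu=\infty$ meaning no change. Put
$$ \ell_a=\log\frac{f_1^a}{f_0^a},\qquad D_a=D(f_1^a\,\Vert\,f_0^a),\qquad \Dmin=\min_aD_a,\qquad \Dmax=\max_aD_a. $$
We use two conditions:
\begin{itemize}
\item[(C1)] $0<D_a<\infty$ for every $a\in\cA$.
\item[(C2)] There is $\theta_0>0$ such that $\int e^{\theta_0\ell_a}f_1^a<\infty$ for every $a\in\cA$.
\end{itemize}
Condition (C1) is assumed throughout, and (C2) only where stated. By (C1), $f_1^a$ is absolutely continuous with respect to $f_0^a$.

Let $\cF_n$ be generated by the observations up to time $n$ and by independent uniform variables $U_0,\dots,U_n$, which serve for randomization. At each time $n\ge0$, a policy $\Psi$ makes an $\cF_n$-measurable decision $A_{n+1}\in\cA\cup\{\partial\}$. The decision $\partial$ raises the alarm and ends the process, so the stopping time is $\tau=\inf\{n\ge0:A_{n+1}=\partial\}$. The worst-case average detection delay and the average run length to false alarm are
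$$ \WADD(\Psi)=\sup_{n\ge0}\esssup\E_{n+1}[(\tau-n)^+\mid\cF_n],\qquad \ARL(\Psi)=\E_\infty[\tau]. $$

The letters $h$ and $w$ denote finite words over $\cA$, the letter $a$ denotes an experiment, and $b$ denotes an element of $\cA\cup\{\partial\}$. The \emph{information} of a word is $I(w)=\sum_iD_{w_i}$. The \emph{profile} of $\Psi$ is the function
$$ Q(hb)=\Prob_\infty(A_1\cdots A_{|h|+1}=hb),\qquad Q(\varnothing)=1. $$
It satisfies $Q(h)=\sum_bQ(hb)$. Every nonnegative function with these two properties is the profile of a policy that ignores the data. A \emph{history} is a word $h$ with $Q(h)>0$, and we write $Q(\,\cdot\mid h)=Q(h\,\cdot)/Q(h)$.

Given any set $\mathcal Q$ of profiles, our problem is
\begin{align}
\begin{split}
\inf_{\Psi}\quad&\WADD(\Psi)\\
\text{s.t.}\quad&\text{the profile of }\Psi\text{ belongs to }\mathcal Q.
\end{split}
\label{eq:problem}
\end{align}
We denote its value by $W(\mathcal Q)$, and by $W(Q)$ when $\mathcal Q=\{Q\}$.

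\begin{remark}
The profile determines the \textup{ARLFA}, the probability of a false alarm in any window, and the distribution of any cost of the schedule before the change. It determines the fraction of time given to each experiment, whether one conditions on no alarm or restarts after each false alarm. Hard constraints are also included. A finite schedule that is impossible under $\Prob_\infty$ is impossible under every $\Prob_\nu$, so such constraints continue to hold after the change.
\end{remark}

\begin{remark}
Our lower bounds condition only on the past schedule, and our upper bounds hold given all of $\cF_n$. The results are therefore unchanged if the randomization variables are left out of the conditioning in \textup{WADD}, as in \cite{lubenia2025}.
\end{remark}

\section{QCD with a Prescribed Profile}
\label{sec:profile}

In this section we determine $W(Q)$. We define the quantity that governs it, describe an algorithm, and prove matching bounds.

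\subsection{The Steering Time}

After a change, a policy has to move the schedule toward an alarm. Having collected information $I$, it can make a decision about $e^I$ times more likely than that decision is under $Q$. Information that has not yet been collected cannot be used in this way. These considerations lead to the following recursion over histories. Set $\psi_{-1}=0$ and, for $t\ge0$,
\begin{equation}
\label{eq:psi}
\psi_t(h)=Q(\partial\mid h)+\sum_{a}Q(a\mid h)\min\{1,\;e^{D_a}\psi_{t-1}(ha)\},
\end{equation}
where terms with $Q(a\mid h)=0$ are omitted. Then $\psi_t(h)\in[0,1]$ is nondecreasing in $t$ and in each $D_a$. The \emph{steering time} of $Q$ is
$$ T(Q)=\inf\{t\ge0:\ \psi_t(h)=1\text{ for every history }h\}, $$
with $\inf\varnothing=\infty$.

\begin{lemma}
\label{lem:steer}
Let $Q$ be a profile.
\begin{enumerate}
\item If $x\ge0$ and $\psi_t(h)\ge e^{-x}$ for every history $h$, then $T(Q)\le t+\lceil x/\Dmin\rceil$.
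\item If $T=T(Q)<\infty$, then for every history $h$ there is a random word, called a \emph{plan}, consisting of at most $T$ experiments followed by $\partial$, with the following property. The probability $R_h(wb)$ that it begins with $wb$ satisfies
\begin{equation}
\label{eq:plan}
R_h(wb)\le e^{I(w)}Q(wb\mid h)\qquad\text{for all }w,b.
\end{equation}
\item For every history $h$ and word $w_1\cdots w_j$ with $j\le t$, putting $w_{j+1}=\partial$,
$$ \psi_t(h)\ge\min_{0\le k\le j}e^{I(w_1\cdots w_k)}Q(w_1\cdots w_{k+1}\mid h). $$
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item By \eqref{eq:psi}, $\inf_h\psi_{t+1}(h)\ge\min\{1,e^{\Dmin}\inf_h\psi_t(h)\}$. Iterate this inequality.

\item Draw the letters one at a time. After a word $w$ of length $k\le T$, choose the next letter with probability proportional to its term in formula \eqref{eq:psi} for $\psi_{T-k}(hw)$. The normalizing constant $\psi_{T-k}(hw)$ is positive at every word reached, and only $\partial$ can be chosen when $k=T$. We claim that
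$$ R_h(w)\le e^{I(w)}Q(w\mid h)\,\psi_{T-k}(hw). $$
This holds for the empty word because $\psi_T(h)=1$. If it holds for $w$, then $R_h(w\partial)\le e^{I(w)}Q(w\partial\mid h)$ and
$$ R_h(wa)\le e^{I(w)}Q(wa\mid h)\min\{1,e^{D_a}\psi_{T-k-1}(hwa)\}. $$
The first entry of the minimum gives \eqref{eq:plan}, and the second gives the claim for $wa$.

\item Keep only the term of $w_1$ in \eqref{eq:psi} and use induction on $j$. \qedhere
\end{enumerate}
\end{proof}

\subsection{The \textup{PM-CUSUM} Algorithm}

Put $c=2/\Dmin$, and fix $K_0>0$ such that $\int\min\{\ell_a,K_0\}f_1^a\ge1/c$ for all $a$. For $0<\theta\le1$ let
$$ \kappa(\theta)=\max_a\log\int e^{-\theta(\ell_a-D_a)}f_1^a. $$
Jensen's inequality and $\int e^{-\ell_a}f_1^a\le1$ give $0\le\kappa(\theta)<\infty$. By dominated convergence, $\kappa(\theta)/\theta\to0$ as $\theta\downarrow0$.

The algorithm alternates between two modes. In \emph{monitoring} mode it runs a CUSUM statistic with a low threshold $H$. In \emph{pursuit} mode it follows a plan for as long as the data remain consistent with a change.

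\begin{algorithm}[PM-CUSUM: $\Psi_{\textup{PM}}(Q,\theta,H)$]
\label{alg:pm}
Fix a profile $Q$ with $T=T(Q)<\infty$, and fix $\theta\in(0,1]$ and $H>0$. Put $\Delta=1+c(H+K_0)$. Start in monitoring mode with $C=0$.
\begin{enumerate}
\item Sampling Control: Let $h$ be the schedule so far. In pursuit mode, the decision is the next unused letter of the current plan. In monitoring mode, it is drawn, independently of the data, from
\begin{equation}
\label{eq:comp}
p(b\mid h)=\frac{Q(hb)-\mu(h,b)}{Q(h)-\sum_{b'}\mu(h,b')}.
\end{equation}
Here $\mu(h,b)$ is the $\Prob_\infty$-probability that, at time $|h|$, the schedule is $h$, the mode is pursuit, and the decision is $b$.

\item Statistic Calculation: Suppose that experiment $a$ is performed and $X$ is observed.
\begin{enumerate}
\item In monitoring mode, set $C\leftarrow\max\{C+\ell_a(X),0\}$. If now $C\ge H$, enter pursuit mode, draw a plan from $R_{ha}$, and set $k=0$ and $Z=1$.
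\item In pursuit mode, set
$$ k\leftarrow k+1,\qquad Z\leftarrow Z\exp\{-\theta(\ell_a(X)-D_a)-\kappa(\theta)\}. $$
If now $Z\ge k+\Delta$, discard the plan and return to monitoring mode with $C=0$.
\end{enumerate}

\item Stopping Rule: Stop at the first decision $\partial$, in either mode.
\end{enumerate}
\end{algorithm}

The definition is not circular, because $\mu(h,\cdot)$ depends on $p(\cdot\mid h')$ only for proper prefixes $h'$ of $h$.

\begin{remark}
Three features of the design deserve comment.
\begin{itemize}
\item \textup{Correction}: Pursuits started by chance distort the pre-change schedule. Formula \eqref{eq:comp} cancels this distortion exactly.
\item \textup{Moving boundary}: The change may occur when an old pursuit is about to be discarded. The boundary $k+\Delta$ makes $T-k+Z$ a bound on the expected remaining delay in every such state. This quantity acts like the promised value in a dynamic contract \cite{spear1987}.
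\item \textup{Computation}: A general profile has no finite description, and we make no claim that $p$ and $R_h$ are cheap to compute.
\end{itemize}
\end{remark}

\subsection{Analysis and Optimality of the \textup{PM-CUSUM} Algorithm}

We use two standard inequalities. Ville's inequality states that a nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$. Applied to likelihood ratios multiplied backward in time, it shows that a CUSUM statistic started at $0$ and run on a fixed sequence of experiments satisfies
\begin{equation}
\label{eq:ville}
\Prob_\infty(C_j\ge H)\le e^{-H}\qquad\text{for each }j.
\end{equation}
The Harris inequality states that an increasing event and a decreasing event of independent real random variables are nonpositively correlated \cite{esary1967}.

\begin{theorem}
\label{thm:alg}
Let \textup{(C1)} hold and $T=T(Q)<\infty$. Suppose that
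\begin{equation}
\label{eq:H}
H\ge\log(2T+2)+\frac{\kappa(\theta)T+\log(T+\Delta)}{\theta}.
\end{equation}
\begin{enumerate}
\item The \textup{PM-CUSUM} algorithm is well defined, and its profile is exactly $Q$.
\item $\WADD(\Psi_{\textup{PM}})\le T+\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item We use induction on $n$. Suppose that the first $n$ decisions are well defined and have the law prescribed by $Q$ under $\Prob_\infty$. We first show that, for each history $h'$ of length $j\le n$,
\begin{equation}
\label{eq:trigger}
\Prob_\infty(A_1\cdots A_j=h',\ \text{a pursuit starts at time }j)\le e^{-H}Q(h').
\end{equation}
Split the event according to the time $i<j$ at which the latest monitoring period began. Decisions in that period do not use the data. The $i$th part therefore has probability
$$ \lambda_i\,\Prob_\infty(C_{i+1}<H,\dots,C_{j-1}<H,\ C_j\ge H). $$
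Here $C$ starts from $C_i=0$ and is run on the fixed experiments $h'_{i+1},\dots,h'_j$. The factor $\lambda_i$ is the probability that a monitoring period begins at time $i$ with schedule $h'_1\cdots h'_i$, multiplied by the values of $p$ along the rest of $h'$. By the Harris inequality and \eqref{eq:ville}, the $i$th part is at most
$$ e^{-H}\lambda_i\,\Prob_\infty(C_{i+1}<H,\dots,C_{j-1}<H). $$
Without the factor $e^{-H}$, these terms add up to the probability that the schedule is $h'$ and its last letter was chosen in monitoring mode. That probability is at most $Q(h')$, which proves \eqref{eq:trigger}.

Now let $h$ be a history of length $n$, and write $h=h'w$ with $|w|=k\le T$. A pursuit that starts after $h'$ draws a plan beginning with $wb$ with probability $R_{h'}(wb)$. For it to be active after $w$, we need $Z<T+\Delta$. This forces the log-likelihood ratio of its $k$ observations to exceed
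$$ I(w)-\frac{\kappa(\theta)T+\log(T+\Delta)}{\theta}. $$
Given the plan, Markov's inequality and \eqref{eq:H} bound the $\Prob_\infty$-probability of this by $e^{H-I(w)}/(2T+2)$. There are at most $T+1$ values of $k$, so \eqref{eq:plan} and \eqref{eq:trigger} give
$$ \mu(h,b)\le\sum_k e^{-H}Q(h')\cdot e^{I(w)}Q(wb\mid h')\cdot\frac{e^{H-I(w)}}{2T+2}\le\frac{Q(hb)}2. $$
Hence \eqref{eq:comp} is a probability distribution. Its denominator is the probability of having schedule $h$ and being in monitoring mode. The probability of $hb$ is therefore $\mu(h,b)+[Q(hb)-\mu(h,b)]=Q(hb)$, which completes the induction. By absolute continuity, the algorithm is also well defined under each $\Prob_\nu$.

\item For $n\le\tau$, using the mode and statistics at time $n$, define
$$ V_n=\begin{cases}T+1+c(H+K_0-C)&\text{in monitoring mode},\\ T-k+Z&\text{in pursuit mode}.\end{cases} $$
Then $0\le V_n\le T+\Delta$. Suppose that $\tau>n$ and that the next observation is post-change, with log-likelihood ratio $\ell$.

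In monitoring mode,
$$ V_{n+1}\le V_n-c\min\{\ell,K_0\}. $$
If no pursuit starts, this holds because the new value of $C$ is at least $C+\ell$. If a pursuit starts, it holds because $V_{n+1}=T+1$ and $C<H$.

In pursuit mode, let $Z'$ be the updated value of $Z$. Then
$$ V_{n+1}\le T-(k+1)+Z'. $$
This is an equality if the pursuit continues. Otherwise $Z'\ge k+1+\Delta$ and $V_{n+1}=T+\Delta$. By the definition of $\kappa$, the conditional mean of $Z'$ is at most $Z$.

In both modes the conditional mean of $V_{n+1}$ is at most $V_n-1$. Summing over successive steps and using $V\ge0$, we obtain $\E_{n+1}[\tau-n\mid\cF_n]\le V_n\le T+\Delta$ on $\{\tau\ge n\}$. \qedhere
\end{enumerate}
\end{proof}

We can now state the main result. Put $\rho(x)=\sqrt{(x+2)\log(x+2)}$.

\begin{theorem}
\label{thm:main}
Let \textup{(C1)} hold.
\begin{enumerate}
\item For every $\varepsilon>0$ there is a constant $K_\varepsilon$ such that, for every profile $Q$,
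$$ W(Q)\le(1+\varepsilon)T(Q)+K_\varepsilon,\qquad T(Q)\le(1+\varepsilon)W(Q)+K_\varepsilon. $$
\item If \textup{(C2)} also holds, there is a constant $K$ such that, for every profile $Q$,
$$ W(Q)\le T(Q)+K\rho(T(Q)),\qquad T(Q)\le W(Q)+K\rho(W(Q)). $$
\end{enumerate}
The constants depend on the experiments but not on $Q$. The upper bounds on $W(Q)$ are met by the \textup{PM-CUSUM} algorithm.
\end{theorem}

\begin{proof}
We begin with an inequality used in both parts. Let $\Psi$ have profile $Q$ and $\WADD(\Psi)=d<\infty$. Fix a history $h$ of length $n$, and let $\Prob$ be $\Prob_{n+1}$ conditioned on $A_1\cdots A_n=h$. Put $\sigma=\tau-n$, whose mean under $\Prob$ is at most $d$, and
$$ \Lambda_k=\sum_{i=1}^{\min\{k,\sigma\}}\big(\ell_{A_{n+i}}(X_{n+i})-D_{A_{n+i}}\big). $$
We claim that for every integer $t\ge0$ and every $x\ge0$,
\begin{equation}
\label{eq:converse}
\psi_t(h)\ge e^{-x}\,\Prob\Big(\sigma\le t,\ \max_{k\le t}\Lambda_k\le x\Big).
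\end{equation}
Let $z(w)$ be the probability that the event in \eqref{eq:converse} occurs and the decisions after $h$ begin with $w$. Define $z(w\partial)$ likewise. If $|w|=k\le t$, the event that these decisions begin with $wb$ and $\Lambda_k\le x$ belongs to $\cF_{n+k}$. On it, the likelihood ratio of $\Prob_{n+1}$ to $\Prob_\infty$ is at most $e^{x+I(w)}$. Thus
\begin{equation}
\label{eq:com}
z(wb)\le e^{x+I(w)}Q(wb\mid h).
\end{equation}
We show by backward induction on $k$ that, whenever $hw$ is a history,
$$ z(w)\le e^{x+I(w)}Q(w\mid h)\,\psi_{t-k}(hw). $$
For $k=t$ we have $z(w)=z(w\partial)$, and \eqref{eq:com} applies. For $k<t$, inequality \eqref{eq:com} and the induction hypothesis give
$$ z(wa)\le e^{x+I(w)}Q(wa\mid h)\min\{1,e^{D_a}\psi_{t-k-1}(hwa)\}. $$
Sum over $a$ and add \eqref{eq:com} for $b=\partial$ to complete the step. The case of the empty word is \eqref{eq:converse}.

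\begin{enumerate}
\item Fix $\delta>0$. Choose $\theta$ with $\kappa(\theta)/\theta\le\delta$. If the constant $H_0$ is large enough, then $H=2\delta T+H_0$ satisfies \eqref{eq:H} for all $T\ge0$. Theorem~\ref{thm:alg} gives $W(Q)\le(1+2c\delta)T(Q)+O(1)$.

For the other direction take $t=\lceil(1+\delta)d\rceil$, so that $\Prob(\sigma\le t)\ge\delta/(1+\delta)$ by Markov's inequality. Generate the successive post-change observations of experiment $a$ from an i.i.d.\ sequence $\xi_{a,1},\xi_{a,2},\dots$ with density $f_1^a$. For every policy and every $k$,
$$ \Lambda_k\le\delta k+\sum_a\sup_{j\ge0}\sum_{i=1}^j\big(\ell_a(\xi_{a,i})-D_a-\delta\big). $$
The sum over $a$ is finite almost surely by the strong law, and its distribution does not depend on $\Psi$ or $h$. Choose $y\ge0$ that it exceeds with probability at most $\delta/(2+2\delta)$. With $x=\delta t+y$, inequality \eqref{eq:converse} gives $\psi_t(h)\ge e^{-x}\delta/(2+2\delta)$ for every history. By Lemma~\ref{lem:steer}(1),
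$$ T(Q)\le(1+\delta/\Dmin)(1+\delta)d+O(1). $$
The constants depend only on $\delta$ and the experiments. Take $\delta$ small and then the infimum over $\Psi$.

\item Under (C2), the moment generating function of $\ell_a$ under $f_1^a$ is finite near $0$. So there are $v>0$ and $\theta_1\in(0,1]$ with
$$ \log\int e^{\theta(\ell_a-D_a)}f_1^a\le v\theta^2\qquad\text{for all }a\text{ and }|\theta|\le\theta_1. $$
Put $\theta(t)=\theta_1\sqrt{\log(t+2)/(t+2)}$. With $\theta=\theta(T)$ and $H=K'\rho(T)$, where $K'\ge1$, the right side of \eqref{eq:H} is $O(1+\log K')\rho(T)$. Thus \eqref{eq:H} holds for all $T$ once $K'$ is large, and Theorem~\ref{thm:alg} gives the first inequality.

For the second, take $t=\lceil d\rceil$. Then $\Prob(\sigma\ge t+1)\le t/(t+1)$, so $\Prob(\sigma\le t)\ge1/(t+1)$. Let $\theta=\theta(t)$ and
$$ x=v\theta t+\theta^{-1}\log(2t+2)=O(\rho(t)). $$
Ville's inequality for $e^{\theta\Lambda_k-v\theta^2k}$ gives $\Prob(\max_{k\le t}\Lambda_k>x)\le1/(2t+2)$. Hence $\psi_t(h)\ge e^{-x}/(2t+2)$ for every history, and Lemma~\ref{lem:steer}(1) gives $T(Q)\le d+O(\rho(d))$. \qedhere
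\end{enumerate}
\end{proof}

Because the constants do not depend on the profile, the theorem applies to every constraint set.

\begin{corollary}
\label{cor:class}
The inequalities of Theorem~\ref{thm:main} hold, under the same conditions, with $W(\mathcal Q)$ and $T(\mathcal Q)=\inf_{Q\in\mathcal Q}T(Q)$ in place of $W(Q)$ and $T(Q)$. In particular, the value of problem \eqref{eq:problem} satisfies $W(\mathcal Q)\sim T(\mathcal Q)$ along any sequence of constraint sets for which $T(\mathcal Q)$ is finite and tends to infinity.
\end{corollary}

\begin{proof}
The right sides in Theorem~\ref{thm:main} are continuous increasing functions, so the inequalities pass to infima.
\end{proof}

\subsection{Memoryless Schedules}

Let $\beta$ be a probability vector on $\cA$ and $\alpha=1/(\gamma+1)$. Define the profile $Q_{\beta,\gamma}$ by
$$ Q(\partial\mid h)=\alpha,\qquad Q(a\mid h)=(1-\alpha)\beta_a. $$
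Its ARLFA is $\gamma$. Before the change, past decisions reveal nothing about the next experiment or the alarm.

\begin{corollary}
\label{cor:iid}
Under \textup{(C1)}, $W(Q_{\beta,\gamma})$ is asymptotic to \eqref{eq:intro1} as $\gamma\to\infty$.
\end{corollary}

\begin{proof}
Here $\psi_t$ does not depend on $h$. Put $\lambda=\sum_a\beta_ae^{D_a}>1$. By \eqref{eq:psi}, $\psi_t\le\alpha\sum_{i=0}^t\lambda^i$, so $T\ge\log\gamma/\log\lambda-O(1)$. Also $\psi_0=\alpha$, and $\psi_t\ge(1-\alpha)\lambda\psi_{t-1}$ as long as $\psi_{t-1}\le e^{-\Dmax}$. Hence $\psi_t\ge e^{-\Dmax}$ for some $t\le\log\gamma/\log\lambda+O(1)$. Apply Lemma~\ref{lem:steer}(1) and Theorem~\ref{thm:main}.
\end{proof}

The random switching benchmark of \cite{lubenia2025} goes on drawing experiments from $\beta$ after the change, and it collects information at rate $\sum_a\beta_aD_a$. By Jensen's inequality, the denominator in \eqref{eq:intro1} is strictly larger unless $D_a$ is constant on the support of $\beta$.

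\subsection{Sharpness of the Remainder}

Take $m=1$ and consider two experiments. The Gaussian experiment has $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(1,1)$. The binary experiment has $f_0(1)=e^{-1/2}$ and $f_1(1)=1$ on $\{0,1\}$. Both have divergence $1/2$ and satisfy (C2). Let $Q_M$ be the profile that raises an alarm only at times $M,2M,\dots$, each time with conditional probability $e^{-M/4}$.

\begin{theorem}
\label{thm:sharp}
We have $T(Q_M)\le\lceil3M/2\rceil$ and, as $M\to\infty$,
$$ W_{\textup{binary}}(Q_M)-W_{\textup{Gaussian}}(Q_M)\ge\big(\tfrac12-o(1)\big)\sqrt{M\log M}. $$
Consequently, no function of the profile and the divergences approximates $W(Q)$, for both experiments and uniformly in $Q$, with error $o(\rho(T(Q)))$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:steer}(3) gives $\psi_M\ge e^{-M/4}$, and the bound on $T(Q_M)$ follows from Lemma~\ref{lem:steer}(1).

For the binary experiment, let exactly the last $j=\lfloor M/2-2\log M\rfloor$ observations of the first block be post-change. Every policy with profile $Q_M$ then stops at time $M$ with probability at most $e^{j/2}e^{-M/4}\le1/M$. Its delay is at least $j+M-1=3M/2-O(\log M)$.

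For the Gaussian experiment, restart a CUSUM statistic in each block, and stop at the end of the block if its final value is at least $M/4$. By \eqref{eq:ville}, an additional randomized alarm makes the profile exactly $Q_M$. Suppose that the change leaves $j\in\{1,\dots,M\}$ observations in the current block. Whatever the past, the policy stops at the end of that block with probability at least
$$ p_j=\Phi\Big(\frac{j/2-M/4}{\sqrt j}\Big), $$
where $\Phi$ is the standard normal distribution function. For large $M$ the delay is therefore at most
$$ j+(1-p_j)M/p_M\le j+(1-p_j)M+1. $$
Put $u=\frac12\sqrt{M\log M}$, and let $M$ be large. If $j\le M/2-u$, this bound is at most $3M/2-u+1$. If $M/2-u<j\le M/2+M^{2/3}$, then $p_j\ge\Phi(-u/\sqrt M)\ge M^{-1/4}$, and the bound is at most $3M/2+M^{2/3}-M^{3/4}+1$. For larger $j$ we have $p_j\ge3/4$, and the bound is at most $5M/4+1$. Thus $W_{\textup{Gaussian}}(Q_M)\le3M/2-u+1$.
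\end{proof}

\section{QCD with Finite-State Constraints}
\label{sec:device}

We now carry out the minimization over profiles for hard constraints. A \emph{device} consists of $N$ states, an initial state $s_0$, a nonempty set of permitted experiments in each state, and a next state for each permitted experiment. We view it as a directed graph whose edges are labeled by experiments, and we discard states that cannot be reached from $s_0$. An alarm is always permitted. Counters for warm-up, dwell time, service, or deterministically recharged energy can all be included in the state.

Let $\mathcal Q_\gamma$ be the set of profiles with $\ARL\ge\gamma$ whose histories are all paths from $s_0$. The device may depend on $\gamma$. This allows its time constants to be comparable to the delay, or much larger.

\subsection{Threshold Functions}

A \emph{threshold function with horizon $t$} is a function $F\ge0$ on the states, together with a \emph{home state} $s^*$ with $F(s^*)>0$, such that every state $s$ with $F(s)>0$ has the following two properties.
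\begin{itemize}
\item[(F1)] Some path of positive length leads from $s$ to $s^*$ through states that all satisfy $F\ge F(s)$.
\item[(F2)] Some path $s=s^0,s^1,\dots,s^j$ with $j\le t$ satisfies
$$ I_j\ge F(s)\qquad\text{and}\qquad F(s^k)+I_k\ge F(s)\quad(0\le k\le j), $$
where $I_k$ is the information of its first $k$ edges.
\end{itemize}
One may read $F(s)$ as the evidence required for an alarm in state $s$. Property (F1) says that the device can recover without lowering the requirement. Property (F2) says that the requirement can be met within $t$ steps, and that any decrease of $F$ along the way is covered by information already collected.

By (F1), $F(s^*)=\max F$. We call this number the \emph{height}. For $L>0$, let
$$ t^*(L)=\text{the least horizon of a threshold function of height at least }L. $$
Property (F1) also shows that, if $F(s)>0$, there are arbitrarily long paths from $s$ on which $F\ge F(s)$.

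\begin{lemma}
\label{lem:tstar}
For $L>0$ and $x\ge0$, we have $L/\Dmax\le t^*(L)\le\lceil L/\Dmin\rceil$ and $t^*(L+x)\le t^*(L)+\lceil x/\Dmin\rceil$.
\end{lemma}

\begin{proof}
The lower bound follows from (F2) at $s^*$. For the upper bound, put $F=L$ on one cycle and $F=0$ elsewhere. For the last claim, add $\Dmin$ to a threshold function $F$ wherever it is positive. This preserves (F1). Property (F2) holds with horizon $t+1$: take one step to a state $s'$ with $F(s')\ge F(s)$, and then follow the old path of $s'$. Repeat $\lceil x/\Dmin\rceil$ times.
\end{proof}

\subsection{Optimal Delay of a Device}

\begin{theorem}
\label{thm:device}
Let \textup{(C1)} hold, let $\gamma\ge16$, and put $L=\log\gamma$. There is a constant $K$, depending only on $m$, $\Dmin$, and $\Dmax$, such that for every device:
\begin{enumerate}
\item $T(\mathcal Q_\gamma)\le t^*(L)+K\log(NL)$.
\item $T(\mathcal Q_\gamma)\ge t^*(L)-K\log(NL)$.
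\end{enumerate}
Consequently, if $\log N=o(\log\gamma)$, then $W(\mathcal Q_\gamma)\sim t^*(\log\gamma)$ as $\gamma\to\infty$. Under \textup{(C2)}, uniformly over devices,
$$ W(\mathcal Q_\gamma)=t^*(L)+O\big(\sqrt{L\log L}+\log N\big). $$
\end{theorem}

\begin{proof}
The consequences follow from the two inequalities, Corollary~\ref{cor:class}, and Lemma~\ref{lem:tstar}.
\begin{enumerate}
\item Take a threshold function $F$ with height $L'\ge L+\log3$ and horizon $t=t^*(L+\log3)$. For $F(s)>0$, call the first edge of a shortest path in (F1) the \emph{return edge} of $s$. Along return edges $F$ never decreases. While $F$ stays constant and $s^*$ has not been reached, the length of the shortest path decreases. So return edges lead from $s$ to $s^*$ in some number $d(s)\le N-1$ of steps, with $d(s^*)=0$. Also cut each path in (F2) at the first $j$ with $I_j\ge F(s)$. Then $j\ge1$ and $F(s^k)>0$ for $k<j$.

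Put $\eta=1/(2Nte^{\Dmax})$. We generate a random schedule without using data. First follow a shortest path from $s_0$ to $s^*$, raising an alarm with probability $\eta$ before each step. Then proceed in rounds. In a round starting at $s$, take the return edge with probability $1-\eta$. With probability $\eta$, start along the path in (F2). After each of its experiments $a$ except the last, continue with probability $e^{-D_a}$ and otherwise end the round. After its last experiment, raise the alarm. Let $Q$ be the resulting profile.

To bound the ARLFA, put $B(s)=e^{-F(s)}(1+d(s)/N)$, and put $B=1$ at the alarm. A round follows the path in (F2) as far as $s^k$, $k\ge1$, with probability $\eta e^{-I_{k-1}}\le\eta e^{\Dmax-I_k}$. If it ends there, with or without an alarm, then $B\le2e^{I_k-F(s)}$ by (F2). These outcomes contribute at most
$$ 2t\eta e^{\Dmax}e^{-F(s)}=e^{-F(s)}/N $$
to the mean of $B$ after the round. For $s\ne s^*$, the return edge lowers $B$ by at least this amount. For $s=s^*$, the mean of $B$ after the round is at most $2e^{-L'}$. Hence each round raises the mean of $B$ by at most $e^{-L'}$. The bounded process $B$ starts at $e^{-L'}$ and equals $1$ at the alarm, so the expected number of rounds is at least $e^{L'}-1$. Every round contains an experiment, and the initial path is completed with probability at least $1-N\eta\ge1/2$. Therefore $\ARL\ge(3\gamma-1)/2\ge\gamma$, and $Q\in\mathcal Q_\gamma$.

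To bound $T(Q)$, fix a history $h$. If the initial path is unfinished, then $\psi_t(h)\ge Q(\partial\mid h)=\eta$. Otherwise, just before its next decision, the generator is either at the start of a round or $k\in\{1,\dots,t\}$ steps into a path that it has not abandoned. Given $h$, one of these $t+1$ cases has probability at least $1/(t+1)$. In that case, $h$ determines the path in (F2) and the part $w$ of it that remains. The generator follows the first $i+1$ letters of $w\partial$ with probability at least $\eta e^{-I(w_1\cdots w_i)}$. By Lemma~\ref{lem:steer}(3), $\psi_t(h)\ge\eta/(t+1)$. Lemmas~\ref{lem:steer}(1) and~\ref{lem:tstar} now give the claim.

\item Let $Q\in\mathcal Q_\gamma$ and $T=T(Q)$. We may assume $T\le t^*(L)$, so that $T=O(L)$. Put $J=N(m+1)+1$. We may also assume $\gamma>NJ$, since otherwise Lemma~\ref{lem:tstar} gives the claim directly. By \eqref{eq:plan}, after any history an alarm occurs within $T$ steps with $Q$-probability at least $e^{-T\Dmax}$. Thus $\E_\infty[\tau]<\infty$.

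Add to the graph a vertex $\partial$, an edge from each state to $\partial$, and an edge from $\partial$ to $s_0$. There are at most $J$ edges. Let $n(e)$ be the expected number of traversals of edge $e$ under $Q$, with $n(e)=1$ for the edge leaving $\partial$. This is a circulation. The flow through a state $s$ is the sum $n(s)$ of $Q(h)$ over histories ending at $s$, and $\sum_sn(s)=\E_\infty[\tau]+1$. Write the circulation as a sum of at most $J$ weighted cycles, by repeatedly subtracting a cycle so as to empty one edge. A cycle through $\partial$ has weight at most $1$.

Let $G(s)$ be the logarithm of the largest weight of a cycle through $s$, with $G(s)=-\infty$ if there is none. Let $s^*$ maximize $G$. Then $G(s^*)\ge L-\log(NJ)>0$. Define
$$ F(s)=\max\Big\{0,\ \max_{\text{paths from }s\text{ to }s^*}\ \min_{s'\text{ on the path}}G(s')\Big\}, $$
where paths lie in the device, have positive length, and include their endpoints. The heaviest cycle avoids $\partial$, so $F(s^*)=G(s^*)$. Property (F1) follows by considering the terminal segments of a maximizing path.

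We turn to (F2). Let $F(s')>0$, so that $n(s')\ge e^{F(s')}$. Draw a history $h$ ending at $s'$ with probability $Q(h)/n(s')$, and then a plan from $R_h$. Let $e_0,\dots,e_j$ be the edges of the plan, where $e_j$ enters $\partial$. Let $s^k$ be the state from which $e_k$ leaves, and let $I_k$ be the information of the edges before $e_k$. Write $e(hwb)$ for the last edge of $hwb$. By \eqref{eq:plan},
$$ \E\Big[\sum_{k=0}^j\frac{e^{-I_k}}{n(e_k)}\Big]\le\frac1{n(s')}\sum_{k=0}^T\ \sum_{h,\,|w|=k,\,b}\frac{Q(hwb)}{n(e(hwb))}\le\frac{(T+1)J}{n(s')}, $$
where terms with $Q(hwb)=0$ are omitted. For the last step, note that for fixed $k$ the words $hwb$ are distinct, so each edge contributes at most $1$.

Some plan therefore has $n(e_k)\ge n(s')e^{-I_k}/((T+1)J)$ for all $k$. Put $x=\log((T+1)J^2)$. Each edge $e_k$ of this plan lies on a cycle whose weight has logarithm at least
$$ y_k=F(s')-I_k-x. $$
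The cycle through $e_j$ contains $\partial$, so $y_j\le0$. If $y_k>0$, the cycles through $e_0,\dots,e_{k-1}$ have weights at least $e^{y_k}>1$ and hence avoid $\partial$. They lead from $s^k$ back to $s'$, from where we can go on to $s^*$, all through states with $G\ge y_k$. Hence $F(s^k)\ge y_k$, and this is trivially true when $y_k\le0$. We have shown that
$$ I_j+x\ge F(s'),\qquad F(s^k)+I_k+x\ge F(s')\quad(0\le k\le j). $$

Now let $F(s)>0$. Take $\lceil x/\Dmin\rceil$ steps along a path on which $F\ge F(s)$, call the endpoint $s'$, and follow the plan just found. The initial steps supply information at least $x$, so (F2) holds with horizon $T+\lceil x/\Dmin\rceil$. By Lemma~\ref{lem:tstar},
$$ t^*(L)\le T+\lceil x/\Dmin\rceil+\lceil\log(NJ)/\Dmin\rceil=T+O(\log(NL)). $$
Taking the infimum over $Q$ completes the proof. \qedhere
\end{enumerate}
\end{proof}

\subsection{An Experiment That Cannot Be Interrupted}

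Consider two experiments $X$ and $Y$ with $0<D_X\le D_Y<\infty$. The observer starts with a stock of $k\ge1$ units. Opening a unit starts a run of exactly $M_Y$ consecutive uses of $Y$, and $Y$ is available in no other way. Outside these runs, $X$ is performed. The stock returns to $k$ once $X$ has been performed $M_X$ times in succession. The state records the number of unopened units and the progress of the current run or service. With a full stock, performing $X$ leaves the state unchanged. Thus $N\le k(M_X+M_Y)+1$.

\begin{theorem}
\label{thm:drone}
Fix $k$, put $L=\log\gamma$, and suppose that
$$ M_Y\ge L/D_Y,\qquad M_X>\lceil L/D_X\rceil,\qquad \log(M_X+M_Y)=o(L). $$
Then $W(\mathcal Q_\gamma)$ is asymptotic to \eqref{eq:intro2} as $\gamma\to\infty$.
\end{theorem}

\begin{proof}
Put $r=1-D_X/D_Y$ and $z=L/(D_X\sum_{i=0}^kr^i)$, which equals \eqref{eq:intro2}. By Theorem~\ref{thm:device}, it suffices to show that $t^*(L)=z+O(1)$.

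For the upper bound, put $L_{-1}=0$ and $L_j=zD_X+rL_{j-1}$ for $0\le j\le k$. These numbers are nondecreasing, and $L_k=L$. Let $F=L_j$ on the states with $j$ unopened units, and let home be the state with a full stock. Finishing any current run and then performing $X$ gives (F1). For (F2), open no unit until the information collected is at least $L_j-L_{j-1}$. Then perform $Y$, opening a unit if necessary, until the information is at least $L_j$. The second phase has at most $\lceil L_{j-1}/D_Y\rceil\le M_Y$ steps. It opens at most one unit, and none if $j=0$. So $F\ge L_j$ in the first phase and $F\ge L_{j-1}$ in the second, as required. The length of the path is at most
$$ \frac{L_j-L_{j-1}}{D_X}+\frac{L_{j-1}}{D_Y}+2=z+2. $$

For the lower bound, let $F$ have height at least $L$ and horizon $t=t^*(L)$. By Lemma~\ref{lem:tstar}, $t<M_X$. For $j<k$, let $F_j$ be the value of $F$ at the end of a run that leaves $j$ units unopened. Let $F_k$ be its value at the full stock, and put $F_{-1}=0$. We claim that
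\begin{equation}
\label{eq:drone}
F_j\le tD_X+r(F_{j-1}+D_Y),\qquad 0\le j\le k.
\end{equation}
Assume $F_j>0$ and consider the path in (F2). It is too short to contain a refill. If it opens no unit, then $F_j\le tD_X$. Otherwise, let its first $Y$ occur at step $i+1$. Every sufficiently long path from $s^{i+1}$ contains the end of that run, so (F1) gives $F(s^{i+1})\le F_{j-1}$. By (F2),
$$ F_j\le iD_X+D_Y+F_{j-1}\qquad\text{and}\qquad F_j\le iD_X+(t-i)D_Y. $$
Averaging with weights $r$ and $1-r$ proves \eqref{eq:drone}.

It follows that $\max_jF_j\le(tD_X+D_Y)\sum_{i=0}^kr^i$. Every closed path, including the one given by (F1) at the home state, contains the full stock or the end of a run. Hence $\max_jF_j\ge L$, and $t\ge z-D_Y/D_X$.
\end{proof}

\begin{remark}
The denominator in \eqref{eq:intro2} is at most $(k+1)D_X$, although a single run can supply all of the information $\log\gamma$. The loss comes from the inability to interrupt a run. Suppose instead that $M_Y$ uses of $Y$ can be spread freely between refills. In a state where $i$ uses have been spent, put $F=\max\{L-iD_Y,0\}$. This is a threshold function with horizon $\lceil L/D_Y\rceil$, so the optimal delay is then asymptotic to $\log\gamma/D_Y$.
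\end{remark}

\section{Comparison of Experiments and Data Efficiency}
\label{sec:compare}

Let $\mathcal E$ and $\mathcal E'$ be two systems of experiments indexed by $\cA$, both satisfying (C1). Primes denote quantities for $\mathcal E'$. We write $\mathcal E'\succeq\mathcal E$ if, for every $\varepsilon>0$, there is a constant $K$ such that
$$ W'(Q)\le(1+\varepsilon)W(Q)+K\qquad\text{for every profile }Q. $$
This says that $\mathcal E'$ can replace $\mathcal E$ in every problem \eqref{eq:problem} without a first-order loss.

In the data-efficient setting, both systems also have an idle action $0$ that yields no observation. We put $\ell_0=D_0=0$, allow the letter $0$ in profiles and in \eqref{eq:psi}, and keep $\Dmin$ as the minimum over $\cA$.

A pair of distributions is a \emph{garbling} of a second pair if one Markov kernel carries each member of the second pair to the corresponding member of the first. By Blackwell's theorem for two hypotheses \cite{blackwell1953,torgersen1991}, this holds if and only if, at every size in $(0,1)$, the most powerful test for the second pair is at least as powerful as that for the first.

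\begin{theorem}
\label{thm:compare}
Let $\mathcal E$ and $\mathcal E'$ be as above.
\begin{enumerate}
\item Without the idle action, $\mathcal E'\succeq\mathcal E$ if and only if $D_a'\ge D_a$ for every $a$.
\item With the idle action, Theorem~\ref{thm:main} remains true for profiles whose histories have at most $g$ consecutive idle steps. The constants then depend also on $g$.
\item With the idle action and no restriction on profiles, $\mathcal E'\succeq\mathcal E$ if and only if each experiment of $\mathcal E$ is a garbling of the corresponding experiment of $\mathcal E'$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item If $D_a'\ge D_a$ for all $a$, then $T'(Q)\le T(Q)$ by \eqref{eq:psi}. Apply Theorem~\ref{thm:main} to both systems. Conversely, apply Corollary~\ref{cor:iid} with $\beta$ concentrated at $a$. The two delays are asymptotic to $\log\gamma/D_a'$ and $\log\gamma/D_a$.

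\item Positivity of every divergence was used in two places. The first is Lemma~\ref{lem:steer}(1). Any $g+1$ consecutive decisions now contain an experiment from $\cA$, unless an alarm occurs first. Expanding \eqref{eq:psi} up to the first non-idle decision gives
$$ \inf_h\psi_{t+g+1}(h)\ge\min\{1,e^{\Dmin}\inf_h\psi_t(h)\}. $$
So the lemma holds with $(g+1)\lceil x/\Dmin\rceil$ in place of $\lceil x/\Dmin\rceil$.

The second is the drift in monitoring mode. Use $\Delta=(g+1)[1+c(H+K_0)]$ in the algorithm and in \eqref{eq:H}. In monitoring mode, if the schedule ends with exactly $i$ idle steps, put
$$ V_n=T+1+(g+1)c(H+K_0-C)+g-i. $$
An idle step lowers $V_n$ by $1$. Any other experiment lowers it on average by at least $g+1-i\ge1$. We still have $0\le V_n\le T+\Delta$, and the rest of the proofs is unchanged.

\item If the garblings exist, apply them to the observations and run any policy for $\mathcal E$. Its profile and its WADD are unchanged, so $W'\le W$.

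Conversely, fix $a\in\cA$, $\alpha\in(0,1)$, and an integer $M$. Consider the profile $Q$ that is idle for $M$ steps, performs $a$, and then raises the alarm with probability $\alpha$. Otherwise it is idle for $M$ more steps and then raises the alarm. A policy with this profile amounts to a test of size $\alpha$ on one observation. If its power is $\pi$, a change at time $1$ has expected delay $M+1+M(1-\pi)$. For the most powerful test, randomized at the time of the decision, no other change time or past gives a larger delay. Writing $\pi_a(\alpha)$ for the largest power, we obtain
$$ W(Q)=1+M(2-\pi_a(\alpha)),\qquad W'(Q)=1+M(2-\pi_a'(\alpha)). $$
Let $M\to\infty$ and then $\varepsilon\to0$ in the definition of $\succeq$. This gives $\pi_a'(\alpha)\ge\pi_a(\alpha)$ for every $\alpha$, and Blackwell's theorem applies. \qedhere
\end{enumerate}
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

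We studied QCD with finitely many informative experiments under an arbitrary constraint on the pre-change law of the schedule and the alarm. To first order, the optimal Lorden delay is the least steering time allowed by the constraint. The PM-CUSUM algorithm attains it and meets the constraint exactly. Under an exponential moment condition, the uniform remainder is of order $\sqrt{T\log T}$, and this order is sharp. For devices with $\gamma^{o(1)}$ states, the first-order problem reduces to finding a threshold function on a graph.

The results also show when the KL divergence is an adequate measure of the quality of an experiment. It is adequate under every constraint if each action is informative, or if idle periods are bounded. If idle periods are unrestricted, the whole power function of each experiment matters.

We have not treated Pollak's criterion, unknown post-change distributions, or devices with random transitions. An efficient implementation of the correction \eqref{eq:comp} for structured profiles also remains to be found.

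\end{document}
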